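\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\hS}{\widehat{\mathbf{\Sigma}}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\hO}{\widehat{\mathbf{\Omega}}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\muS}{\mu_{\mathrm{S}}}
\newcommand{\muF}{\mu_{\mathrm{F}}}
\newcommand{\muSF}{\mu_{\mathrm{SF}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the error bounds for fixed support positive-definite linear shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
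\maketitle

\begin{abstract}
\noindent
The fixed support positive-definite (FSPD) estimator of Choi, Lim, Roy and Park repairs a covariance matrix estimator by shrinking it toward a multiple of the identity. Their main result is that the repair preserves the convergence rate. They derive it from a distance theorem, which is proved by solving a separate minimization problem in each of two norms. We give a proof that solves neither problem. One chain of inequalities controls the repair in both the spectral and the Frobenius norm, and gives both rate theorems under a weaker condition on the shrinkage target. The rest of the distance theorem follows from Pythagoras' theorem, because the estimator moves along a straight line as the target varies. The argument also corrects the range in the monotonicity clause of the distance theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Thresholding and banding give accurate estimators of large covariance matrices \citep{BL08,CZ12}. They act entry by entry, however, and may lose the positive definiteness (PDness) that later stages of an analysis require. One remedy is to build PDness into a penalized estimation problem \citep{R12,XMZ12}. Another, due to \citet{CLRP}, is to keep the initial estimator $\hS$ and replace it afterwards by
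\begin{equation}\label{eq:shrink}
\alpha\hS+(1-\alpha)\mu\I,
\end{equation}
where $\alpha$ is chosen to lift the smallest eigenvalue to a given level $\epsilon>0$. This is the fixed support positive-definite (FSPD) estimator.

The main result of \citet{CLRP} is that, for large enough $\mu$, the repair at most doubles the spectral error (their Theorem 2) and, under a further assumption, preserves the order of the Frobenius error (their Theorem 3). Both statements are deduced from their Theorem 1, which describes the distance between \eqref{eq:shrink} and $\hS$. We prove all three, with the same numbering. All references to that paper are to its arXiv text.

The original proof is already elementary, and ours simplifies it in two ways. First, its longest step, the analysis of the Frobenius distance as a function of $\mu$, disappears from the proof of the rates. The scaled Frobenius norm is dominated by the spectral norm, so Lemma~\ref{lem:spec} below serves both norms, and one of the two lower bounds imposed on $\mu$ can be dropped. Second, the remaining assertions of the distance theorem need no minimization. The correction added to $\hS$ splits into two orthogonal parts, one constant in $\mu$ and one monotone in $\mu$. The lower bound, the best target and the monotonicity can all be read from this splitting.

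Section~\ref{sec:review} reviews the earlier arguments and says what we take from them. Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:prec} transfers them to precision matrices. Section~\ref{sec:end} gives two examples concerning the hypotheses.

\medskip
\noindent\textbf{Notations:} Matrices are real, symmetric and $p\times p$. The eigenvalues of $\X$ are $\gamma_1(\X)\le\dots\le\gamma_p(\X)$. For the true covariance matrix $\Sig$ and its estimator $\hS$ we write $\gamma_i=\gamma_i(\Sig)$, $\hg_i=\gamma_i(\hS)$ and $\overline{\hg}=\tr(\hS)/p$. The spectral norm is $\|\X\|_2=\max_i|\gamma_i(\X)|$. The scaled Frobenius norm $\|\X\|_\F=\{\sum_i\gamma_i(\X)^2/p\}^{1/2}$ comes from the inner product $\langle\X,\Y\rangle=\tr(\X\Y)/p$, for which $\I$ is a unit vector.

\section{PD modification and earlier proofs}\label{sec:review}

\subsection{Nearest matrices and shrinkage}

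The nearest positive semidefinite matrix in spectral norm was studied by \citet{Ha72} and \citet{Hi88}; for a symmetric matrix, a diagonal shift is one solution. It is a standard consequence of the triangle inequality that passing to a nearest feasible matrix at most doubles an estimation error. See \citet{CZ12} and \citet{CRZ16} for such corrections of covariance estimators. We use this device, as do \citet{CLRP}. Restoring definiteness by shrinking toward a fixed target is treated by \citet{HSS16}. The idea of viewing linear shrinkage through the Euclidean geometry of the scaled Frobenius norm comes from \citet{LW04}.

\subsection{The original analysis of the FSPD estimator}

\citet{CLRP} eliminate $\alpha$ and then minimize the distance over $\mu$, once for each norm. Their Lemma 2 treats the spectral norm through a piecewise rational function. Their Lemma 3 writes the squared Frobenius distance as a quadratic in $(\mu-\hg_1)^{-1}$, computes its minimizer and minimum, and obtains an upper bound from monotonicity and a limit as $\mu\to\infty$. The rates then follow from the inequalities of Weyl and of Hoffman and Wielandt.

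Later work concerns other norms. \citet{CKLC21} treat the matrix $\ell_\infty$ norm. \citet{P24} add the entrywise maximum norm and refer to the original lemmas for the two norms considered here. We know of no other proof of those cases.

\section{The FSPD bounds without minimization}\label{sec:main}

\subsection{The correction matrix}

Fix $\hS$ and $\epsilon>0$, and put
\[
\delta=(\epsilon-\hg_1)_+,\qquad \T=\hS-\hg_1\I,\qquad t_i=\hg_i-\hg_1 .
\]
For $\mu\ge\epsilon$, the FSPD estimator is
\[
\Ph_\mu=\Ph_\mu(\hS)=\alpha^*\hS+(1-\alpha^*)\mu\I,\qquad
\alpha^*=\begin{cases}1&\text{if }\delta=0,\\ 1-\delta/(\mu-\hg_1)&\text{if }\delta>0.\end{cases}
\]
In both cases $\alpha^*\in[0,1]$ and $(1-\alpha^*)(\mu-\hg_1)=\delta$. Thus $\gamma_1(\Ph_\mu)=\hg_1+\delta\ge\epsilon$. When $\mu>\epsilon$ we have $\alpha^*>0$, so the off-diagonal support is unchanged. The correction added to $\hS$ is
\begin{equation}\label{eq:D}
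\D_\mu:=\Ph_\mu-\hS=(1-\alpha^*)(\mu\I-\hS)=\delta\I-(1-\alpha^*)\T .
\end{equation}

\subsection{The size of the correction}

Let $\muS=\max\{\epsilon,(\hg_1+\hg_p)/2\}$. The first lemma is the only fact about $\Ph_\mu$ that the rate theorems use.

\begin{lemma}[Both norms]\label{lem:spec}
If $\mu\ge\muS$ and $\X$ is any matrix with $\gamma_1(\X)\ge\epsilon$, then
\[
\|\D_\mu\|_\F\ \le\ \|\D_\mu\|_2\ =\ \delta\ \le\ \|\X-\hS\|_2 .
\]
\end{lemma}

\begin{proof}
The first inequality says that a root mean square is at most a maximum. Since $\mu\ge(\hg_1+\hg_p)/2$, no eigenvalue of $\hS$ is farther from $\mu$ than $\hg_1$, so $\|\D_\mu\|_2=(1-\alpha^*)(\mu-\hg_1)=\delta$. Finally, a unit eigenvector $\mathbf v$ of $\hS$ for $\hg_1$ gives $\epsilon-\hg_1\le\mathbf v^\top(\X-\hS)\mathbf v\le\|\X-\hS\|_2$.
\end{proof}

The second lemma is needed only to complete the distance theorem. If $\hS$ is not a multiple of $\I$, define
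\[
\rho=\sqrt{\frac{\sum_i(\hg_i-\overline{\hg})^2}{\sum_i(\hg_i-\hg_1)^2}},
\qquad
\mu_\perp=\frac{\sum_i t_i\hg_i}{\sum_i t_i}.
\]

\begin{lemma}[Frobenius geometry]\label{lem:frob}
Suppose that $\delta>0$ and that $\hS$ is not a multiple of $\I$. On the range $\mu\ge\epsilon$, the distance $\|\D_\mu\|_\F$ is strictly decreasing for $\mu\le\mu_\perp$ and strictly increasing for $\mu\ge\mu_\perp$. It is at least $\delta\rho$, with equality exactly when $\mu=\mu_\perp$.
\end{lemma}

\begin{proof}
The component of $\T$ orthogonal to $\I$ is $\hS-\overline{\hg}\,\I$, so $\rho$ is the sine of the angle between $\T$ and $\I$. Now split $\D_\mu=\delta\I-(1-\alpha^*)\T$ into its components orthogonal and parallel to $\T$. The orthogonal one is that of $\delta\I$, and has length $\delta\rho$ for every $\mu$. The signed length of the parallel one increases strictly with $\mu$, because $\alpha^*$ does. By \eqref{eq:D} its sign is that of $\langle\mu\I-\hS,\T\rangle=\sum_i t_i(\mu-\hg_i)/p$, which is the sign of $\mu-\mu_\perp$. Pythagoras' theorem gives all the assertions.
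\end{proof}

Since $\D_\mu=\mathbf 0$ when $\delta=0$, the two lemmas together prove the distance theorem.

\begin{theorem}[Distance to the initial estimator]\label{thm:dist}
For every $\hS$, every $\epsilon>0$ and every $\mu\ge\muS$:
\begin{enumerate}
\item $\|\Ph_\mu-\hS\|_\F\le\|\Ph_\mu-\hS\|_2=(\epsilon-\hg_1)_+$.
\item If $\hS$ is not a multiple of $\I$, then $\|\Ph_\mu-\hS\|_\F\ge(\epsilon-\hg_1)_+\,\rho$. This distance is nondecreasing in $\mu$ on $[\max\{\muS,\mu_\perp\},\infty)$, and strictly increasing there if $\hg_1<\epsilon$.
\end{enumerate}
\end{theorem}

\citet{CLRP} state these conclusions for $\mu\ge\muSF:=\max\{\muS,\muF\}$, where
\[
\muF=\frac{\sum_i t_i^2}{\sum_i t_i}=\mu_\perp-\hg_1 .
\]
(This also presupposes that $\hS$ is not a multiple of $\I$.) As $\muSF\ge\muS$, Theorem~\ref{thm:dist} contains their equality and both of their bounds. It contains their monotonicity clause whenever $\hS$ is not PD, since then $\muF\ge\mu_\perp$, and also when $\hg_1\ge\epsilon$, since then the distance is identically zero.

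In the remaining case $0<\hg_1<\epsilon$, Lemma~\ref{lem:frob} shows that the clause holds if and only if $\muS\ge\mu_\perp$, and this can fail. For $\hS=\diag(1,3)$ and $\epsilon=3/2$ we have $\muSF=2$, yet the Frobenius distance is $1/2$ at $\mu=2$ and $1/\sqrt8$ at $\mu=3$. The printed $\muF$ thus lacks the summand $\hg_1$, and we have proved the clause in every case in which it is true.

\subsection{Convergence rates}

For the spectral norm, \citet{CLRP} assume
\[
\textbf{(A1)}:\quad \epsilon<\gamma_1 .
\]

\begin{theorem}\label{thm:spec}
Under \textbf{(A1)}, every estimator $\hS$ and every $\mu\ge\muS$ satisfy
\[
\|\Ph_\mu-\Sig\|_2\le2\,\|\hS-\Sig\|_2 .
\]
\end{theorem}

\begin{proof}
Write $\Ph_\mu-\Sig=\D_\mu+(\hS-\Sig)$ and take $\X=\Sig$ in Lemma~\ref{lem:spec}.
\end{proof}

For the Frobenius norm they also assume
\[
\textbf{(A2)}:\quad R:=\frac{|\hg_1-\gamma_1|}{d}=O_p(1),
\qquad\text{where } d=\Big\{\frac1p\sum_{i=1}^p(\hg_i-\gamma_i)^2\Big\}^{1/2}.
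\]
If $d=0$, the numerator vanishes too, and we set $R=0$.

\begin{theorem}\label{thm:frob}
Under \textbf{(A1)}, every estimator $\hS$ and every $\mu\ge\muS$ satisfy
\[
\Big|\,\|\Ph_\mu-\Sig\|_\F-\|\hS-\Sig\|_\F\Big|\le R\,\|\hS-\Sig\|_\F .
\]
In particular, if \textbf{(A2)} also holds, then $\|\Ph_\mu-\Sig\|_\F=(1+O_p(1))\,\|\hS-\Sig\|_\F$.
\end{theorem}

\begin{proof}
By the triangle inequality the left side is at most $\|\D_\mu\|_\F$. Lemma~\ref{lem:spec} and \textbf{(A1)} give
\[
\|\D_\mu\|_\F\le\delta\le|\hg_1-\gamma_1|=R\,d,
\]
and $d\le\|\hS-\Sig\|_\F$ by the inequality of \citet{HW53}.
\end{proof}

The last step is the same as in the original proof; it converts \textbf{(A2)} from eigenvalues to norms. So that nothing rests on a citation, we recall a standard proof of it by nested projections (compare \citealp{G91}). Adding the same multiple of $\I$ to $\hS$ and $\Sig$ changes neither side, so assume that both are positive semidefinite. Then $\hS=\int_0^\infty\mathbf P_r\,\mathrm{d}r$ and $\Sig=\int_0^\infty\mathbf Q_s\,\mathrm{d}s$, where $\mathbf P_r$ and $\mathbf Q_s$ are their spectral projections for the eigenvalues exceeding $r$ and $s$. Since both lists of eigenvalues are sorted,
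\[
\tr(\mathbf P_r\mathbf Q_s)\le\min\{\tr\,\mathbf P_r,\ \tr\,\mathbf Q_s\}=\#\{i:\hg_i>r,\ \gamma_i>s\}.
\]
Integrating over $r$ and $s$ gives $\tr(\hS\Sig)\le\sum_i\hg_i\gamma_i$. On expanding the squares, this is $d^2\le\|\hS-\Sig\|_\F^2$.

The inequalities in Theorems~\ref{thm:spec} and~\ref{thm:frob} hold for each realization of the data. Hence $\mu$ may depend on the data, and $p$ may grow with the sample size. Restricting to $\mu\ge\muSF$ gives Theorems 2 and 3 of \citet{CLRP} exactly as stated there, whichever formula for $\muF$ is used.

\section{Modification of precision matrix estimators}\label{sec:prec}

The proofs use only the symmetry of the two matrices and the stated assumptions on their eigenvalues. They therefore apply to a precision matrix $\Om=\Sig^{-1}$, and give Theorem 4 of \citet{CLRP} on the larger range of $\mu$.

\begin{theorem}
Let $\hO$ be a symmetric estimator of $\Om$, and read $\alpha^*$, $\muS$, \textbf{(A1)} and \textbf{(A2)} with $(\hO,\Om)$ in place of $(\hS,\Sig)$. If $\mu\ge\muS$ and \textbf{(A1)} holds, then
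\[
\|\Ph_\mu(\hO)-\Om\|_2\le2\,\|\hO-\Om\|_2 .
\]
If \textbf{(A2)} holds as well, then $\|\Ph_\mu(\hO)-\Om\|_\F=(1+O_p(1))\,\|\hO-\Om\|_\F$.
\end{theorem}

\section{Concluding remarks}\label{sec:end}

Both rate theorems come from Lemma~\ref{lem:spec}, and neither needs the condition $\mu\ge\muF$. We close with two examples, not used above, which show that the conditions $\mu\ge\muS$ and \textbf{(A2)} cannot be dropped in the same way.

First, $\muS$ is the exact threshold in Theorem~\ref{thm:spec}. Suppose that $\hg_1<\epsilon\le\mu$ and take $\Sig=\hS+\delta\I$. By \eqref{eq:D}, $\Ph_\mu-\Sig=-(1-\alpha^*)\T$, so
\[
\frac{\|\Ph_\mu-\Sig\|_2}{\|\hS-\Sig\|_2}=\frac{\hg_p-\hg_1}{\mu-\hg_1}.
\]
This exceeds $2$ whenever $\mu<\muS$. It still does after a small positive multiple of $\I$ is added to $\Sig$ to secure \textbf{(A1)}.

Second, \textbf{(A1)} alone does not preserve even Frobenius consistency. Let $p=2m+1$, $\epsilon=1$, $\hS=\diag(0,2\I_m,4\I_m)$ and $\Sig=\diag(2,2\I_m,4\I_m)$. Then $\|\hS-\Sig\|_\F=2/\sqrt p\to0$, while $\delta=1$ and $\rho^2=1-9m/(5p)>1/10$. By Lemma~\ref{lem:frob},
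\[
\|\Ph_\mu-\Sig\|_\F\ge\frac1{\sqrt{10}}-\frac2{\sqrt p}\qquad\text{for every }\mu\ge\epsilon .
\]
Thus some additional assumption is needed for the Frobenius rate, however the target is chosen.

\begin{thebibliography}{99}

\bibitem[Bickel and Levina(2008)]{BL08}
Bickel, P. and Levina, E. (2008).
Covariance regularization by thresholding.
\emph{The Annals of Statistics}, \textbf{36}, 2577--2604.

\bibitem[Cai et~al.(2016)]{CRZ16}
Cai, T., Ren, Z., and Zhou, H. (2016).
Estimating structured high-dimensional covariance and precision matrices: Optimal rates and adaptive estimation.
\emph{Electronic Journal of Statistics}, \textbf{10}, 1--59.

\bibitem[Cai and Zhou(2012)]{CZ12}
Cai, T. and Zhou, H. (2012).
Optimal rates of convergence for sparse covariance matrix estimation.
\emph{The Annals of Statistics}, \textbf{40}, 2389--2420.

\bibitem[Cho et~al.(2021)]{CKLC21}
Cho, S., Katayama, S., Lim, J., and Choi, Y.-G. (2021).
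Positive-definite modification of a covariance matrix by minimizing the matrix $\ell_\infty$ norm with applications to portfolio optimization.
\emph{AStA Advances in Statistical Analysis}, \textbf{105}, 601--627.

\bibitem[Choi et~al.(2019)]{CLRP}
Choi, Y.-G., Lim, J., Roy, A., and Park, J. (2019).
Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage.
\emph{Journal of Multivariate Analysis}, \textbf{171}, 234--249. arXiv:1606.03814 (2016).

\bibitem[Grigorieff(1991)]{G91}
Grigorieff, R.~D. (1991).
A note on von Neumann's trace inequality.
\emph{Mathematische Nachrichten}, \textbf{151}, 327--328.

\bibitem[Halmos(1972)]{Ha72}
Halmos, P.~R. (1972).
Positive approximants of operators.
\emph{Indiana University Mathematics Journal}, \textbf{21}, 951--960.

\bibitem[Higham(1988)]{Hi88}
Higham, N.~J. (1988).
Computing a nearest symmetric positive semidefinite matrix.
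\emph{Linear Algebra and its Applications}, \textbf{103}, 103--118.

\bibitem[Higham et~al.(2016)]{HSS16}
Higham, N.~J., Strabi\'c, N., and \v{S}ego, V. (2016).
Restoring definiteness via shrinking, with an application to correlation matrices with a fixed block.
\emph{SIAM Review}, \textbf{58}, 245--263.

\bibitem[Hoffman and Wielandt(1953)]{HW53}
Hoffman, A.~J. and Wielandt, H.~W. (1953).
The variation of the spectrum of a normal matrix.
\emph{Duke Mathematical Journal}, \textbf{20}, 37--39.

\bibitem[Ledoit and Wolf(2004)]{LW04}
Ledoit, O. and Wolf, M. (2004).
A well-conditioned estimator for large-dimensional covariance matrices.
\emph{Journal of Multivariate Analysis}, \textbf{88}, 365--411.

\bibitem[Park et~al.(2024)]{P24}
Park, S., Lee, S., Yen, N.~T.~H., Long, N.~P., and Lim, J. (2024).
Linear shrinkage convexification of penalized linear regression with missing data.
arXiv:2412.19963.

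\bibitem[Rothman(2012)]{R12}
Rothman, A.~J. (2012).
Positive definite estimators of large covariance matrices.
\emph{Biometrika}, \textbf{99}, 733--740.

\bibitem[Xue et~al.(2012)]{XMZ12}
Xue, L., Ma, S., and Zou, H. (2012).
Positive-definite $\ell_1$-penalized estimation of large covariance matrices.
\emph{Journal of the American Statistical Association}, \textbf{107}, 1480--1491.

\end{thebibliography}
\end{document}
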